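# Beating Treewidth without Subtraction: Unambiguous Decision Diagrams for the DNFs of Subdivided Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** For monotone formulas of bounded arity and degree, treewidth is known to determine the cost of compiling CNFs to DNNFs, and of compiling DNFs to *structured* d-DNNFs. Amarilli, Capelli, Monet and Senellart asked whether the lower bound for DNFs also holds without structuredness. We show that it does not. Take any graph with $m$ edges, replace every edge by a path with at least $m$ edges, and consider the monotone 2-DNF of the resulting $n$-vertex graph. We prove that it has an unambiguous free binary decision diagram (uFBDD), and hence a d-DNNF, of size $n\cdot 2^{O(m/(\log m)^{1/100})}$. Applied to expanders, this gives monotone DNFs of arity 2, degree 3 and treewidth $k$ that have uFBDDs of size $2^{o(k)}$. Their structured d-DNNFs, and all DNNFs for their negations, have size $2^{\Omega(k)}$. The proof starts from an algebraic identity that relies on cancellation, and uses the long paths to remove first its large coefficients and then its signs.

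## 1 Introduction

*Knowledge compilation* solves counting and inference problems by rewriting a formula as a circuit or decision diagram on which these problems are easy. For exact counting, the central target is the class of *d-DNNFs* [7]. The central guarantee is in terms of *treewidth*: a formula of treewidth $k$ can be compiled with a blow-up of $2^{O(k)}$. It is natural to ask whether each individual formula of treewidth $k$ forces such a blow-up.

Amarilli, Capelli, Monet and Senellart [2] studied this question for monotone formulas of bounded arity and degree. They proved the following size lower bounds, each valid for every such formula, where $\mathrm{tw}$ and $\mathrm{pw}$ denote treewidth and pathwidth.

| | Structured targets | Unstructured targets |
|---|---|---|
| Monotone CNF | SDNNF: $2^{\Omega(\mathrm{tw})}$; nOBDD: $2^{\Omega(\mathrm{pw})}$ | DNNF: $2^{\Omega(\mathrm{tw})}$; nFBDD: $2^{\Omega(\mathrm{pw})}$ |
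| Monotone DNF | d-SDNNF: $2^{\Omega(\mathrm{tw})}$; uOBDD: $2^{\Omega(\mathrm{pw})}$ | d-DNNF, uFBDD: open |

Their paper ends by asking for matching bounds in the last cell. This case matters for probabilistic databases, where the lineages of conjunctive queries are monotone DNFs. At the time, no superpolynomial d-DNNF lower bound was known for any DNF. Such bounds now exist for particular families of unbounded degree: a superpolynomial one by van Bremen and Pote [5], and an exponential one by Mengel and Vinall-Smeeth [11].

This paper shows that the expected bounds for the last cell are false. For a graph $H$, let $\varphi_H$ be the monotone DNF with one clause $x\wedge y$ for each edge $xy$. Our main contribution is an upper bound for all sufficiently subdivided graphs.

**Result 1** (Theorem 3.1). *Let $G$ be any graph with $m\geq2$ edges. Let $H$ be obtained by replacing each edge of $G$ by a path with at least $m$ edges, and let $n$ be the number of vertices of $H$. Then $\varphi_H$ has a uFBDD of size $n\cdot2^{O(m/(\log m)^{1/100})}$.*

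Subdividing edges never decreases treewidth, and expanders have treewidth linear in their number of edges. This gives:

**Result 2** (Corollary 3.2). *There are monotone DNFs of arity 2, degree 3 and arbitrarily large treewidth $k$ that have uFBDDs and d-DNNFs of size $2^{O(k/(\log k)^{1/100})}$.*

Thus both the treewidth bound for d-DNNFs and the pathwidth bound for uFBDDs fail. On monotone CNFs of bounded arity and degree, dropping structuredness saves at most a polynomial, by the results of [2]. On the DNFs of Result 2 it saves more than any polynomial.

The result has two limits. It needs long paths, so that the formulas of Result 2 have $\Theta(k^2)$ variables. It also saves only a polylogarithmic factor in the exponent, so it does not exclude weaker general bounds such as $2^{k^{\Omega(1)}}$.

The closest upper bound is algebraic. A recent preprint refuting #ETH [14] gives arithmetic circuits over $\mathbb Z$ of size $2^{O(n/\sqrt{\log n})}$ for the independence polynomials of $n$-vertex graphs of bounded degree. So treewidth can be beaten *with subtraction*. This does not by itself give a d-DNNF, which cannot subtract and must accept each model exactly once. Indeed, $\varphi_H$ and $\neg\varphi_H$ are equally easy with subtraction, while the table shows that $\neg\varphi_H$ has no small DNNF. Our proof has three steps, and the last two bridge this gap.

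The first step (Section 4) is a signed identity for comparing strings held at opposite corners of a hypercube. It rests on anticommuting matrices, as does Hrubeš's upper bound for sum-of-squares formulas [10]. One comparison borrows the data of another as a register, in the spirit of catalytic computation [6]. The recursion follows Enflo's inequality for hypercubes [8]. This step was prompted by [14]; see also [1] for algorithms based on low-rank decompositions across several partitions. We give a self-contained proof in the form that we need. It is quantitatively weaker than [14] and may overlap with its methods, and we claim no priority for it.

The second step (Section 5) removes the exponentially large coefficients of this identity. We show that the clauses along a long path can act as the digits of a binary number. Every carry between digits disconnects the path, and so costs no communication.

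The third step (Section 6) removes the signs. We group the remaining clauses into colours, and record which colours contain a true clause as a point of a hypercube. Positive and negative terms are placed at points of opposite parity, and the rest of the hypercube is tiled by pairs of neighbours. Monet [12] used such pairs to compile queries to circuits with negation. Arenas, Broadrick, Liew and Van den Broeck [3] used three of them, on the edge colours of a cubic graph, to show that d-DNNFs are not closed under negation. Here the tiling depends on the input and carries out the cancellations of an exponentially long sum.

Section 7 combines the three steps.

## 2 Preliminaries

Logarithms are in base 2, and all constants in $O(\cdot)$ are absolute. We write $[P]$ for the 0/1 value of a condition $P$. A *signed sum of $N$ functions* is an expression $\sum_{i=1}^N\varepsilon_if_i$ with $\varepsilon_i\in\{-1,1\}$, where repetitions are allowed.

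**Graphs and formulas.** Graphs are finite and simple, with no isolated vertices. We identify the vertices of $H$ with the variables of $\varphi_H=\bigvee_{xy\in E(H)}x\wedge y$. An edge is *true* under a valuation if both of its endpoints are. The formula $\varphi_H$ has *arity* 2. Its *degree*, treewidth and pathwidth are those of $H$. An *$L$-subdivision* of $G$ is obtained by replacing every edge by a path with at least $L$ edges.

**Decision diagrams.** An *nFBDD* is a rooted DAG with a 0-sink and a 1-sink. Each other node either tests a variable or is a nondeterministic $\vee$-node, and no path tests a variable twice. It accepts a valuation if some path compatible with the valuation reaches the 1-sink. It is a *uFBDD* if there is never more than one such path.

An *OBDD* has no $\vee$-nodes and tests the variables in one fixed order. Its *width* is the largest number of nodes testing the same variable. Consider a procedure that reads $n$ variables in a fixed order, with arbitrary transitions, and keeps $s$ bits of memory between reads. It defines an OBDD of width at most $2^s$ and size $O(n2^s)$.

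**Circuits.** A *DNNF* is a circuit in negation normal form in which the inputs of every $\wedge$-gate have disjoint sets of variables. It is a *d-DNNF* if the inputs of every $\vee$-gate are mutually exclusive. A *d-SDNNF* is a d-DNNF whose $\wedge$-gates all split the variables according to one tree. Every uFBDD can be rewritten as a d-DNNF of linear size [2]. We use the following bounds only for comparison.

**Theorem 2.1** ([2, Results 4 and 5]). *For monotone formulas of constant arity and degree and of treewidth $k$, every d-SDNNF for a DNF and every DNNF for a CNF has size $2^{\Omega(k)}$.*

## 3 Upper Bound

We state the main theorem in Section 3.1 and derive its consequences in Section 3.2.

### 3.1 Results

**Theorem 3.1.** *Let $G$ be a graph with $m\geq2$ edges, let $H$ be an $m$-subdivision of $G$ with $n$ vertices, and let $\beta=m/(\log m)^{1/100}$. Then $\varphi_H$ is a disjunction of $2^{O(\beta)}$ mutually exclusive functions, each of which has an OBDD of width $2^{O(\beta)}$. In particular, $\varphi_H$ has a uFBDD and a d-DNNF of size $n\cdot2^{O(\beta)}$.*

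The OBDDs use different variable orders. The uFBDD joins them with a single $\vee$-node at the root. We have not optimized the constant $1/100$.

### 3.2 Applications

Fix an infinite family of 3-regular expanders. For a member $G$ with $m$ edges, let $H$ be obtained by replacing each edge by a path with exactly $m$ edges.

**Corollary 3.2.** *The formula $\varphi_H$ has arity 2, degree 3, treewidth $k=\Theta(m)$, and $\Theta(k^2)$ variables. It has a uFBDD and a d-DNNF of size $2^{O(k/(\log k)^{1/100})}$. Every d-SDNNF for $\varphi_H$ and every DNNF for $\neg\varphi_H$ has size $2^{\Omega(k)}$.*

*Proof.* Expanders have linear treewidth [9], and $G$ is a minor of $H$, so $k=\Omega(m)$. Deleting the vertices of $G$ from $H$ leaves disjoint paths, so $k=O(m)$. The upper bound is Theorem 3.1. The lower bounds follow from Theorem 2.1, because $\neg\varphi_H$ becomes the monotone CNF of $H$ when all variables are complemented. ∎

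A second consequence concerns the usual method for proving lower bounds. A *rectangle* is a conjunction of two functions on complementary sets of variables. It is *balanced* if each set contains at least a third of the variables. A clause is *split* if it has a variable in each set.

The CNF lower bounds of [2, 13] are exponential in the number of split clauses. Mengel and Vinall-Smeeth [11, Theorem 3.5] prove an exponential bound for disjoint covers of the set intersection DNF, assuming that each rectangle splits at least 49% of the clauses. For DNFs in general, the number of split clauses alone cannot give such a bound.

**Corollary 3.3.** *For the formulas of Corollary 3.2, every balanced partition of the variables splits $\Omega(k)$ clauses. Nevertheless, $\varphi_H$ is a disjoint union of $2^{o(k)}$ balanced rectangles.*

*Proof.* A d-DNNF of size $s$ gives a disjoint cover by $O(s)$ balanced rectangles [4], which proves the second claim.

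For the first, suppose that a balanced partition splits $\kappa$ clauses, and that one side contains $s$ vertices of $G$. At most $3s+\kappa$ of the $m$ paths meet that side. Since the side contains a third of the vertices of $H$, we get $3s+\kappa=\Omega(m)$. So either $\kappa=\Omega(m)$, or both sides contain $\Omega(m)$ vertices of $G$. In the latter case, expansion gives $\Omega(m)$ paths with an endpoint on each side, and each of them contains a split clause. ∎

## 4 Signed Decompositions on the Hypercube

In this section we show that communication along the diagonals of a hypercube can be replaced, in a signed sense, by a small amount of communication along each edge.

**Definition 4.1.** Let $Q$ be a finite set of *parties*, where party $u$ has an input $x_u$ from a finite set. A *wire* joins two distinct parties. It has a *weight* $w\in\mathbb N$ and carries a string of $w$ bits. A *network* on a set of wires is a function
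$$F(x)=\sum_\omega\prod_{u\in Q}f_u(x_u,\omega_u),\qquad f_u(x_u,\omega_u)\in\{-1,0,1\}.$$
Here $\omega$ ranges over all assignments of strings to the wires, and $\omega_u$ is its restriction to the wires at $u$. The network is *decodable* if, for all $u$ and $\omega_u$, at most one input $x_u$ makes $f_u$ nonzero.

In Sections 4 and 5, $t\geq16$ is a power of two, and we set
$$Q=\mathbb F_2^t,\qquad p=2^t,\qquad\delta=t^{-1/70}.$$

**Proposition 4.2.** *Let $c\in Q$. Let $F$ be a network whose wires are the pairs $\{u,u+c\}$, each of weight at most $p$, with no wires if $c=0$. Then $F$ is a sum of at most $2^{t^2p}$ networks. In each of them, every wire joins parties that differ in exactly one coordinate, and the total weight is at most $2\delta tp^2$.*

Forwarding every bit along a shortest path would give total weight $O(tp^2)$, so the gain is the factor $\delta$. We first obtain a constant gain on a square, and then iterate it.

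### 4.1 The Square

Suppose that the diagonals of a square have weights $h$ and $\ell$. Forwarding half of each diagonal along each route puts weight about $(h+\ell)/2$ on all four sides. The Euclidean norm of the weights then grows by a factor of up to $\sqrt2$. The next lemma improves this factor to $1.4$.

**Lemma 4.3.** *Let parties $a,b$ have inputs in $\{0,1\}^h$, and let parties $u,v$ have inputs in $\{0,1\}^\ell$, where $h\geq\ell\geq0$. Then $[x_a=x_b][x_u=x_v]$ is a sum of at most $\ell+1$ decodable networks on the wires $au,ub,av,vb$. In each of them, the vector of the four weights has Euclidean norm at most $1.4\sqrt{h^2+\ell^2}+7$.*

*Proof.* For $\gamma\in\{1,\dots,16\}$, define a matrix $E_\gamma$ indexed by the subsets of $\{1,\dots,16\}$. For each $S$ containing $\gamma$, put
$$E_\gamma(S,S\setminus\{\gamma\})=(-1)^{|\{\gamma''\in S:\gamma''<\gamma\}|},$$
and let all other entries be zero. These matrices satisfy the standard anticommutation relation
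$$E_\gamma^{\mathsf T}E_{\gamma'}+E_{\gamma'}E_\gamma^{\mathsf T}=[\gamma=\gamma']\,I.\tag{1}$$
Indeed, for $\gamma=\gamma'$ the two products are the diagonal projections onto the sets that omit $\gamma$ and the sets that contain $\gamma$. For $\gamma\neq\gamma'$, both products insert $\gamma$ and delete $\gamma'$, with opposite signs.

Let $s=\lfloor\ell/32\rfloor$. Reserve the first $16s$ bits of $x_a$ and $x_b$, and read them as subsets $\alpha_1,\dots,\alpha_s$ and $\alpha'_1,\dots,\alpha'_s$ of $\{1,\dots,16\}$. Reserve the first $4s$ bits of $x_u$ and $x_v$, and read them as indices $\gamma_1,\dots,\gamma_s$ and $\gamma'_1,\dots,\gamma'_s$.

The unreserved bits are compared by forwarding them through a third party. We send $\lfloor h/2\rfloor$ bits of $x_a$ through $u$, and its other $\lceil h/2\rceil-16s\geq0$ unreserved bits through $v$. We divide the unreserved bits of $x_u$ as evenly as possible between $a$ and $b$.

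For the reserved bits, (1) gives
$$\prod_{i=1}^s[\gamma_i=\gamma_i'][\alpha_i=\alpha_i']=\sum_{A\subseteq\{1,\dots,s\}}\ \prod_{i\in A}(E_{\gamma_i}^{\mathsf T}E_{\gamma_i'})(\alpha_i,\alpha_i')\prod_{i\notin A}(E_{\gamma_i'}E_{\gamma_i}^{\mathsf T})(\alpha_i,\alpha_i').$$
For each $r\in\{0,\dots,s\}$, we write the part of this sum with $|A|=r$ as one network. The wire $au$ carries $A$ and $(\gamma_i)_{i\in A}$, using $s+4r$ bits. The wire $ub$ carries $A$ and $(\gamma_i)_{i\notin A}$, using $s+4(s-r)$ bits. The wires $av$ and $vb$ carry subsets $\rho_1,\dots,\rho_s$ and $\rho'_1,\dots,\rho'_s$ respectively. The factors are as follows.

- Party $u$ checks that its two wires carry the same set $A$, of size $r$, and the correct indices.
- Party $a$ contributes $\prod_{i\in A}E_{\gamma_i}^{\mathsf T}(\alpha_i,\rho_i)\prod_{i\notin A}[\alpha_i=\rho_i]$.
- Party $v$ contributes $\prod_iE_{\gamma'_i}(\rho_i,\rho'_i)$.
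- Party $b$ contributes $\prod_{i\in A}[\rho'_i=\alpha'_i]\prod_{i\notin A}E_{\gamma_i}^{\mathsf T}(\rho'_i,\alpha'_i)$.

Parties $a$ and $b$ contribute 0 if the set that they receive does not have size $r$. Summing over the $\rho_i$ and $\rho_i'$ gives the required matrix products. Each $E_\gamma$ has at most one nonzero entry in every row and column, and the position of such an entry determines $\gamma$. Hence the network is decodable.

Let $\mu=(h+\ell)/2$. The weights of $av,vb,au,ub$ exceed the respective entries of
$$(\mu-2s,\ \ \mu-2s,\ \ \mu-s+4r,\ \ \mu+3s-4r)$$
by at most 1. By convexity in $r$, this vector has norm at most that of
$$V(s)=(\mu-2s,\ \ \mu-2s,\ \ \mu-s,\ \ \mu+3s).$$
We have $\|V(s)-V(\ell/32)\|_2\leq\sqrt{18}<5$. Since $\mu\geq\ell$, we also have
$$\|V(\ell/32)\|_2^2=4\mu^2-\frac{\mu\ell}8+\frac{18\ell^2}{1024}\leq(h+\ell)^2-\frac{\ell^2}{10}\leq1.96(h^2+\ell^2).$$
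The last inequality is $2h\ell\leq0.96h^2+1.06\ell^2$, which holds because $0.96\cdot1.06>1$. The triangle inequality now gives the claimed bound. ∎

### 4.2 From the Square to the Hypercube

Lemma 4.3 can be applied inside a larger network, to two wires that have no common endpoint. Give each of the two wires a separate value at each end, and insert the two equality tests. Substitute the sum from the lemma, and let each of the four parties sum over its old value. By decodability, at most one old value contributes, so the new factors still take values in $\{-1,0,1\}$.

*Proof of Proposition 4.2.* We proceed in stages $i=0,\dots,\log t$. At stage $i$, divide the coordinates into $2^i$ consecutive blocks of equal size. For a block $B$, let $c_B$ be $c$ with all coordinates outside $B$ set to zero. We maintain a sum of networks whose wires are the pairs $\{u,u+c_B\}$ with $c_B\neq0$. At stage 0, the sum consists of $F$ alone.

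To pass to the next stage, split each block $B$ into halves $B'$ and $B''$. If $c_{B'}=0$ or $c_{B''}=0$, keep the wires of $B$. Otherwise, each coset of $\{0,c_{B'},c_{B''},c_B\}$ is a square whose diagonals are wires of $B$, and we apply Lemma 4.3 to it. Every pair in direction $c_{B'}$ or $c_{B''}$ is a side of exactly one such square.

Let $\nu_i$ be the largest Euclidean norm of the weight vector of a network at stage $i$. Then $\nu_0\leq p^{3/2}$. There are at most $tp$ squares in a stage, so the triangle inequality gives $\nu_{i+1}\leq1.4\nu_i+7\sqrt{tp}$. Using $1.4\leq2^{1/2-1/70}$, we obtain
$$\nu_i\leq1.4^i\bigl(p^{3/2}+18\sqrt{tp}\bigr)\leq2\delta\sqrt t\,p^{3/2}.$$

At the last stage, each wire changes one coordinate and there are at most $tp$ wires. By Cauchy–Schwarz, the total weight is at most $2\delta tp^2$.

Finally, all weights that occur are smaller than $p^2$. So each use of Lemma 4.3 replaces a network by at most $p^2$ networks. Each final network results from at most $tp/4$ uses, which gives at most $2^{t^2p}$ networks. ∎

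## 5 Removing Large Coefficients

The networks of Proposition 4.2 can take values as large as $2^{2\delta tp^2}$, which cancel only in the sum. In this section we use long paths to replace them by short signed sums of Boolean functions. Set $M=p^3$.

**Definition 5.1.** A *gadget* of direction $c\in Q$ is a collection of vertex-disjoint paths with $2M+1$ edges each. The endpoints of the paths are its *ports*, and each port has a label in $Q$. The two labels of a path sum to $c$, and at most $p$ paths have any given pair of labels. We write $Z$ for the Boolean function stating that no edge of the gadget is true.

A gadget has at most $p^2$ paths, and hence $O(p^5)$ variables.

Call a set $J\subseteq\{1,\dots,t\}$ *admissible* if $C=2^{|J|}$ is at most $t$. It divides $Q$ into *clusters* $P_1,\dots,P_C$ according to the coordinates in $J$. A *$J$-box* is a product of $C$ Boolean functions on disjoint sets $V_1,\dots,V_C$ that partition the variables of the gadget. We require every port with label in $P_i$ to belong to $V_i$. The other variables can be placed freely, and empty sets are allowed.

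**Proposition 5.2.** *For every gadget, there is a decomposition $Z=\sum_{j\in\mathcal J}X_j$ into integer-valued functions, and there are numbers $w_{j,1},\dots,w_{j,t}\in\mathbb N$, such that:*

1. *$|\mathcal J|$ and the absolute values of all $X_j$ are at most $2^{O(t^2p)}$;*
2. *$\sum_iw_{j,i}\leq2\delta tp^2$ for every $j$;*
3. *for every $j$ and every admissible $J$, the function $X_j$ is a signed sum of at most $2^{w_j(J)+O(t^2p)}$ $J$-boxes, where $w_j(J)=\sum_{i\in J}w_{j,i}$.*

It matters that the $X_j$ do not depend on $J$. In Section 7, we can only choose $J$ after choosing an index $j$ in every gadget.

### 5.1 Paths as Binary Digits

Deleting the central edge of a path leaves two halves. We write each half as $v_0,\dots,v_M$, where $v_M$ is the port, and give it to the party that labels this port. The input $x_u$ of party $u$ consists of the values of its vertices $v_0$.

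For $1\leq k\leq M$, let $s_{u,k}=1$ if the edge $v_{k-1}v_k$ is true in some half of $u$, and let $s_{u,k}=0$ otherwise. For $0\leq k\leq M$, define
$$\pi_{u,k}=(-1)^{s_{u,1}+\dots+s_{u,k}}\,[s_{u,k+1}=\dots=s_{u,M}=0].$$
For a bit $s$ we have $2[s=0]-(-1)^s=1$. Hence, for $k<M$,
$$2\pi_{u,k}-\pi_{u,k+1}=(-1)^{s_{u,1}+\dots+s_{u,k}}\,[s_{u,k+2}=\dots=s_{u,M}=0].\tag{2}$$
The right side is a function of the vertices $v_0,\dots,v_k$ times a function of the vertices $v_{k+1},\dots,v_M$. So $\pi_{u,k+1}$ behaves like twice $\pi_{u,k}$, up to a term that disconnects the input of $u$ from its ports.

We keep track of this with one indeterminate $z_u$ per party. A *polynomial on $U\subseteq Q$* is a map $f$ from the inputs $(x_u)_{u\in U}$ to $\mathbb Z[z_u:u\in U]$. We use three measures, each maximized over all inputs:

- the *degree* $\deg f$ is the largest exponent of a single indeterminate;
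- the *height* $\operatorname{ht}f$ is the largest absolute value of a coefficient;
- the *norm* $\|f\|$ is the sum of the absolute values of the coefficients.

By convention, heights and norms are at least 1.

For a polynomial $f$ on $Q$ of degree at most $M$, let $\operatorname{ev}(f)$ be obtained by replacing each monomial $\prod_uz_u^{k_u}$ by $\prod_u\pi_{u,k_u}$. This is an integer-valued function of the gadget variables, and $\operatorname{ev}$ is linear. If $T(x)$ states that no central edge is true, then $\operatorname{ev}(T)=Z$.

For $S\subseteq Q$, let $D_S=\prod_{u\in S}(2-z_u)$. Multiplication by $D_S$ increases heights and norms by a factor of at most $3^p$. The power series
$$1/D_S=\prod_{u\in S}\sum_{k\geq0}2^{-k-1}z_u^k$$
has nonnegative coefficients that sum to 1. Therefore:

$(*)$ *Division by $D_S$ increases neither the height nor the norm.*

Fix an admissible $J$ for the rest of this subsection and the next.

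**Definition 5.3.** A *simple term* is a product $D_S\,h_1\cdots h_C$, where $h_i$ is a polynomial on $U_i$ of degree less than $M$. The sets $U_1,\dots,U_C$ partition $Q$, with empty sets allowed, and satisfy $P_i\setminus S\subseteq U_i$. The *cost* of the term is $\prod_i\operatorname{ht}h_i$.

A simple term of cost $\eta$ has height at most $3^p\eta$. If $g$ is any polynomial on $Q$ of degree less than $M$, then $D_Qg$ is a simple term of cost $\operatorname{ht}g$: take $U_1=Q$.

**Lemma 5.4.** *If $f$ is a simple term of cost $\eta$, then $\operatorname{ev}(f)$ is a signed sum of at most $M^p2^C\eta$ $J$-boxes.*

*Proof.* Expanding the $h_i$ into monomials writes $\operatorname{ev}(f)$ as a sum of at most $M^p$ functions of the form
$$\prod_{i=1}^Ca_i\bigl((x_u)_{u\in U_i}\bigr)\ \prod_{u\notin S}\pi_{u,k_u}\ \prod_{u\in S}(2\pi_{u,k_u}-\pi_{u,k_u+1}),\qquad|a_i|\leq\operatorname{ht}h_i.$$
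Fix one of them, and distribute the variables as follows. If $u\notin S$, put all its variables in $V_i$, where $u\in P_i$; note that then $u\in U_i$. If $u\in S$, put its vertices $v_0,\dots,v_{k_u}$ in the set $V_i$ with $u\in U_i$, and its other vertices in the set $V_{i'}$ with $u\in P_{i'}$. Since $k_u<M$, all ports are placed correctly.

By (2), the function is a product of integer-valued functions on $V_1,\dots,V_C$, the $i$-th of absolute value at most $\operatorname{ht}h_i$. An integer-valued function $a$ with $|a|\leq e$ equals $\sum_{l=1}^e([a\geq l]-[a\leq-l])$. Expanding each factor in this way gives at most $2^C\eta$ boxes. ∎

### 5.2 Carrying

We next show that any polynomial can be given small coefficients, modulo $D_P$.

**Lemma 5.5.** *Let $f$ be a polynomial on $U$, and let $P\subseteq U$. There are polynomials $f^\flat,f^\sharp$ on $U$ with $f=f^\flat+D_Pf^\sharp$ such that*
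$$\operatorname{ht}f^\flat\leq3^p,\qquad\|f^\flat\|\leq4^p\|f\|,\qquad\|f^\sharp\|\leq\|f\|,$$*and both have degree at most $\deg f+\log\|f\|+1$.*

*Proof.* For each input, obtain $f^\sharp$ by rounding every coefficient of the power series $f/D_P$ toward zero. Let $f^\flat=f-D_Pf^\sharp$.

If $u\in P$ has exponent $k\geq\deg f+\log\|f\|$ in a monomial of this series, its coefficient has absolute value at most $\|f\|\,2^{\deg f-k-1}<1$, and is rounded to zero. The other indeterminates have exponents at most $\deg f$. This gives the degree bounds.

The norm bounds follow from $(*)$ and $\|D_P\|\leq3^p$. Finally, $f^\flat$ is $D_P$ times a series whose coefficients lie in $(-1,1)$, so its height is at most $3^p$. ∎

We apply this in every cluster. When a cluster passes a large remainder on, it does so with a factor that disconnects all its parties. Another cluster can then take over their inputs.

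**Lemma 5.6.** *For $1\leq i\leq C$, let $f_i$ be an integer-valued function of the inputs in $P_i$, and suppose that $\prod_i\|f_i\|\leq2^{2tp^2}$. Then $\prod_if_i$ is a sum of at most $(C+1)!$ simple terms of cost at most $3^{pC}$, plus a remainder $D_Qg$ with $\deg g<M$.*

*Proof.* We manipulate expressions $D_S\prod_{i\in I}f_i$, where $I\subseteq\{1,\dots,C\}$ is nonempty and $S=\bigcup_{i\notin I}P_i$. Here $f_i$ is a polynomial on a set $U_i\supseteq P_i$, and the sets $(U_i)_{i\in I}$ partition $Q$. The given product is such an expression, with $I=\{1,\dots,C\}$.

In one *round*, we write $f_i=f_i^\flat+D_{P_i}f_i^\sharp$ for every $i\in I$ by Lemma 5.5, and telescope:
$$\prod_{i\in I}f_i=\prod_{i\in I}f_i^\flat+\sum_{i\in I}D_{P_i}f_i^\sharp\prod_{i'\in I,\ i'<i}f_{i'}^\flat\prod_{i'\in I,\ i'>i}f_{i'}.$$
After multiplication by $D_S$, the first product has the form of a simple term of cost at most $3^{pC}$. If $|I|=1$, the other summand is a multiple of $D_Q$, and we add it to the remainder. Otherwise, in the summand indexed by $i$, we multiply $f_i^\sharp$ into one of the other factors and add $U_i$ to the set of that factor. This gives an expression with index set $I\setminus\{i\}$, on which we continue.

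The number of simple terms produced when $|I|=l$ satisfies $a_1=1$ and $a_l=1+la_{l-1}$. Hence $a_C\leq(C+1)!$.

It remains to check the degrees. Each branch has at most $C\leq t$ rounds, and a round multiplies the product of the norms by at most $4^{pC}$. So the logarithm of this product never exceeds $2tp^2+2pt^2$. Each round therefore increases degrees by at most $4tp^2$. Merging two factors does not increase the degree, because their indeterminates are disjoint. Thus all factors have degree at most $4t^2p^2<M$. ∎

Lemma 5.6 gives no useful bound on the height of its remainder. We will get one from $(*)$, after adding up all the remainders.

### 5.3 Proof of Proposition 5.2

The function $T$ is a network as in Proposition 4.2. On each pair $\{u,u+c\}$, one party copies its at most $p$ input bits onto the wire, and the other checks the central edges. If $c=0$, each party checks its own central edges. So $T=\sum_{j=1}^LF_j$, where $L\leq2^{t^2p}$ and the $F_j$ are the networks of that proposition. Let $w_{j,i}$ be the total weight of the wires of $F_j$ that change coordinate $i$.

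We have $\|F_j\|\leq2^{2tp^2}$. Lemma 5.5 with $P=Q$ gives $F_j=F_j^\flat+D_QF_j^\sharp$, where $F_j^\flat$ and $F_j^\sharp$ have degree less than $M$. Let $\mathcal J=\{0,\dots,L\}$, put $w_{0,i}=0$, and define
$$X_j=\operatorname{ev}(F_j^\flat)\quad(j\geq1),\qquad X_0=\operatorname{ev}(D_Qg_0),\quad\text{where }g_0=\sum_{j\geq1}F_j^\sharp.$$
Then $\sum_jX_j=\operatorname{ev}(T)=Z$. For $j\geq1$ we have $|X_j|\leq M^p3^p$, and so $|X_0|\leq1+LM^p3^p$. This proves items 1 and 2.

For item 3, fix an admissible $J$. Since $D_Qg_0=T-\sum_jF_j^\flat$, property $(*)$ gives $\operatorname{ht}g_0\leq1+L3^p$. Lemma 5.4 then proves the claim for $X_0$.

Now let $j\geq1$ and $w=w_j(J)$. The wires of $F_j$ between different clusters have total weight $w$. Fix their values, and sum over the wires inside each cluster. This writes $F_j$ as a sum of $2^w$ products, each satisfying the hypothesis of Lemma 5.6. It follows that
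$$F_j^\flat=\Sigma+D_Qg,$$
where $\Sigma$ is a sum of at most $2^w(C+1)!$ simple terms of cost at most $3^{pC}$, and $\deg g<M$. By $(*)$,
$$\operatorname{ht}g\leq\operatorname{ht}(F_j^\flat-\Sigma)\leq3^p+2^w(C+1)!\,3^{p+pC}=2^{w+O(tp)}.$$
So $F_j^\flat$ is a sum of simple terms of total cost $2^{w+O(tp)}$. Lemma 5.4 concludes the proof, since $M^p2^C=2^{O(tp)}$. ∎

## 6 Removing Signs

We now show how to turn a signed sum with Boolean value into a partition. A *domino* is a pair of points of $\{0,1\}^K$ that differ in exactly one coordinate.

**Lemma 6.1.** *Fix signs $\varepsilon_1,\dots,\varepsilon_N$ with $N\geq1$, and let $K=1+2\lceil\log(N+2)\rceil$. There are distinct nonzero points $y_1,\dots,y_N\in\{0,1\}^K$ with the following property. For $r\in\{0,1\}^N$, write $S_i=\sum_{l\leq i}\varepsilon_lr_l$ and $b=S_N$. To each $r$ with $b\in\{0,1\}$ we can associate a set $\mathcal D(r)$ of dominoes such that:*

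1. *The dominoes of $\mathcal D(r)$ and the singletons $\{y_i\}$ with $r_i=1$ form a partition of $\{0,1\}^K$ if $b=0$, and of $\{0,1\}^K\setminus\{0\}$ if $b=1$.*
2. *For every domino $d$ there is an index $i\in\{1,\dots,N\}$, independent of $r$, such that whether $d\in\mathcal D(r)$ depends only on $(b,S_{i-1},S_i)$.*

*Proof.* Let $a=2^{\lceil\log(N+2)\rceil}$. Using two Gray codes, identify the grid $\{0,\dots,a-1\}^2$ with $\{0,1\}^{K-1}$, so that $(0,0)$ is the zero vector and grid neighbours differ in one coordinate. We write grid vertices as (column, row).

Each grid vertex $v$ has two extensions in $\{0,1\}^K$. Call $v^+$ the one of odd Hamming weight and $v^-$ the one of even Hamming weight. Then $\{v^-,v^+\}$ is a domino, and so is $\{v^-,w^+\}$ whenever $v$ and $w$ are grid neighbours.

Put $\varepsilon_0=-1$ and $r_0=b$. For $0\leq i\leq N$, let $y_i$ be $(i,0)^+$ if $\varepsilon_i=1$, and $(i,0)^-$ otherwise. In particular, $y_0=0$. Define $\Delta_{-1}=0$ and $\Delta_i=S_i-b$ for $0\leq i\leq N$. Then
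$$\Delta_i-\Delta_{i-1}=\varepsilon_ir_i,\qquad\Delta_N=0,\qquad|\Delta_i|\leq a-1.$$

For $0\leq i\leq N$, select the following directed edges of the grid.

- Between columns $i$ and $i+1$, select the edges in the last $|\Delta_i|$ rows. Direct them toward column $i+1$ if $\Delta_i>0$, and toward column $i$ if $\Delta_i<0$.
- If $r_i=1$, let $\rho=a-\max(|\Delta_{i-1}|,|\Delta_i|)\geq1$, and select the vertical path between $(i,0)$ and $(i,\rho)$. Direct it away from row 0 if $\varepsilon_i=1$, and toward row 0 otherwise.

Consider column $i$. If $r_i=0$, all selected rows pass straight through it. If $r_i=1$, this holds for all selected rows except $\rho$, because $\Delta_{i-1}$ and $\Delta_i$ cannot have opposite signs. Exactly one selected horizontal edge meets $(i,\rho)$. It leaves this vertex if $\varepsilon_i=1$ and enters it otherwise, so it continues the vertical path.

Thus every vertex on a selected edge has one incoming and one outgoing edge, except for the vertices $(i,0)$ with $r_i=1$. Such a vertex has only an outgoing edge if $\varepsilon_i=1$, and only an incoming edge otherwise.

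Let $\mathcal D(r)$ contain $\{v^-,w^+\}$ for each selected edge $v\to w$, and $\{v^-,v^+\}$ for each vertex $v$ on no selected edge. These dominoes are disjoint. They cover all points except the $y_i$ with $r_i=1$, for $0\leq i\leq N$. This proves item 1.

The selected edges that meet column $i$ are determined by $\Delta_{i-1}$ and $\Delta_i$. For column 0 they depend only on $b$, and no column beyond $N$ is used. This proves item 2. ∎

## 7 Proof of the Upper Bound

We are now ready to prove Theorem 3.1. We may assume that $m$ exceeds a suitable absolute constant. For bounded $m$, a single OBDD can store all vertices of $G$ and then scan the paths one at a time.

### 7.1 Construction

**Parameters.** Let $t$ be the largest power of two such that $p=2^t\leq m^{1/10}$. Then $t\geq16$ and $t=\Theta(\log m)$. Define $Q$, $\delta$ and $M$ as before. Let $q=\lceil(\log t)/70\rceil$ and $C=2^q$, so that $1/\delta\leq C\leq t$. Each of the following quantities is $O(\beta)$:
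$$q\delta m,\qquad m/C,\qquad mt^2/p,\qquad m^{9/10},\qquad p^5.\tag{3}$$

**Labels.** Call a vertex of $G$ *heavy* if its degree exceeds $m^{1/10}$, and *light* otherwise. There are at most $2m^{9/10}$ heavy vertices. We label both ends of every edge of $G$ by elements of $Q$. All ends at a light vertex share one uniformly random label, which we also call the label of the vertex. Each end at a heavy vertex gets its own uniformly random label. These choices are independent.

Fix an unordered pair of labels, possibly equal. The number of edges with this pair has expectation at most $2m/p^2$. Its variance is at most $3m^{11/10}$, since edges with no common light endpoint have independent labels. By Chebyshev's inequality and a union bound, some pair is used by more than $3m/p^2$ edges with probability at most $3p^6m^{-9/10}<1$.

Fix a labelling in which every pair is used by at most $3m/p^2$ edges. Each label is then used by at most $6m/p$ light vertices.

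**Gadgets.** On the path of $H$ that replaces an edge of $G$, choose a *middle subpath* with $2M+1$ edges, leaving at least $m/3$ edges on each side. We call the two remaining subpaths *outer segments*. Each outer segment joins a vertex of $G$ to an endpoint of the middle subpath. We give that endpoint the label of the corresponding end of the edge.

For each $c\in Q$, divide the middle subpaths whose labels sum to $c$ into at most $\lceil3m/p^3\rceil$ gadgets of direction $c$. This gives $\Gamma=O(m/p^2)$ gadgets in total. Apply Proposition 5.2 to each gadget $g$, obtaining $Z_g=\sum_jX_{g,j}$ and numbers $w_{g,j,i}$.

**The signed sum.** Expand
$$\prod_gZ_g=\sum_{\mathbf j=(j_1,\dots,j_\Gamma)}\ \prod_gX_{g,j_g}.$$
For each tuple $\mathbf j$, let $J(\mathbf j)$ consist of the $q$ coordinates $i$ with the smallest values of $\sum_gw_{g,j_g,i}$. This set is admissible. By item 2 of Proposition 5.2,
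$$\sum_g\ \sum_{i\in J(\mathbf j)}w_{g,j_g,i}\leq\frac qt\,\Gamma\cdot2\delta tp^2=O(q\delta m).$$
Using item 3, write each $X_{g,j_g}$ as a signed sum of $J(\mathbf j)$-boxes, and expand again. The terms are now indexed by pairs $(\mathbf j,\mathbf a)$, where $\mathbf a$ selects one box in each gadget. Listing these pairs in lexicographic order gives
$$\prod_gZ_g=\sum_{i=1}^N\varepsilon_iR_i.\tag{4}$$
Each $R_i$ is a product of one box per gadget, all for the same set $J$. By (3),
$$\log N=O(q\delta m+\Gamma t^2p)=O(\beta).$$

**Colours.** Apply Lemma 6.1 to the signs in (4). We have $K=O(\beta)$, so $K\leq m/3$ for large $m$. In every outer segment, give each of the colours $1,\dots,K$ to exactly one edge, and leave the other edges uncoloured.

Given a valuation, define $\sigma\in\{0,1\}^K$ by $\sigma_\kappa=1$ if and only if some edge of colour $\kappa$ is true. Let $Y$ state that no uncoloured edge of an outer segment is true. Put $r_i=YR_i$, and define $S_i$ and $b$ as in Lemma 6.1. By (4), $b=Y\prod_gZ_g\in\{0,1\}$, so $\mathcal D(r)$ is defined.

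The functions promised by Theorem 3.1 are
$$\psi_i=r_i\,[\sigma=y_i]\quad(1\leq i\leq N),\qquad\psi_d=[d\in\mathcal D(r)]\,[\sigma\in d]\quad(d\text{ a domino}).$$
There are at most $N+K2^K=2^{O(\beta)}$ of them.

### 7.2 Proof of Correctness

Every edge of $H$ lies either in a gadget or in an outer segment. Hence $\varphi_H$ is false exactly when $b=1$ and $\sigma=0$.

Fix a valuation, and consider the partition that Lemma 6.1 associates with its vector $r$. If $\varphi_H$ is true, then $\sigma$ lies in exactly one part. If $\varphi_H$ is false, then $\sigma$ lies in no part. So the functions $\psi_i$ and $\psi_d$ are mutually exclusive, and their disjunction is $\varphi_H$.

### 7.3 Analysis of the Size

It remains to compute each of these functions in a fixed order with $O(\beta)$ bits of memory. To *scan* a path is to read its vertices in order while remembering the previous value. During a scan, each true edge updates $Y$ or the corresponding bit of $\sigma$.

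**Lemma 7.1.** *Each $\psi_i$ has an OBDD of width $2^{O(\beta)}$.*

*Proof.* Let $J$ be the common set of the boxes of $R_i$. First read and store all heavy vertices. Then process the clusters of $J$ one at a time.

For each cluster, read and store the light vertices whose label lies in it. There are at most $6m/C$ of them. Then do the following for each gadget in turn.

1. Read and store the variables that its box assigns to this cluster, and check the corresponding factor of the box.
2. For each port with label in this cluster, scan the interior of its outer segment. Both endpoints of the segment are in memory, so all its edges can be evaluated.
3. Forget the variables of the gadget.

When the cluster is finished, forget its light vertices.

Every variable is read exactly once. At the end, accept if all factors were satisfied, $Y=1$ and $\sigma=y_i$. The memory used is $O(m^{9/10}+m/C+p^5+K)=O(\beta)$. ∎

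**Lemma 7.2.** *Each $\psi_d$ has an OBDD of width $2^{O(\beta)}$.*

*Proof.* Let $\kappa$ be the coordinate in which the two points of $d$ differ. Let $i$ be the index given by item 2 of Lemma 6.1. It suffices to compute $b$, $S_{i-1}$, $S_i$, and the coordinates of $\sigma$ other than $\kappa$. None of these requires evaluating an edge of colour $\kappa$.

Deleting the edges of colour $\kappa$ cuts every outer segment into two pieces, one attached to a vertex of $G$ and one attached to a port. First, for each vertex of $G$, read it, scan the pieces attached to it, and forget it. Then, for each gadget in order, read and store all its variables, scan the pieces attached to its ports, and forget the gadget. This computes $Y$, $b$ and the required coordinates of $\sigma$.

We compute the partial sums during the same pass. Suppose that each gadget $g$ has an ordered list of integer-valued functions $h_{g,e}$ of its variables, and fix a tuple of indices $(e_1,\dots,e_\Gamma)$. Start from $\Lambda_0=0$ and $\Xi_0=1$. While gadget $g$ is in memory, update
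$$\Lambda_g=\Lambda_{g-1}\sum_eh_{g,e}+\Xi_{g-1}\sum_{e<e_g}h_{g,e},\qquad\Xi_g=\Xi_{g-1}\,h_{g,e_g}.$$
By induction, $\Xi_\Gamma$ is the product indexed by the fixed tuple, and $\Lambda_\Gamma$ is the sum of the products indexed by all lexicographically smaller tuples.

Let $(\mathbf j,\mathbf a)$ be the pair indexing the $i$-th term of (4). We run two copies of this recurrence. The first uses the functions $X_{g,j}$ and the tuple $\mathbf j$, and ends with values $\Lambda,\Xi$. The second uses the signed boxes chosen for $\mathbf j$ and the tuple $\mathbf a$, and ends with values $\Lambda',\Xi'$. Then
$$S_{i-1}=Y(\Lambda+\Lambda'),\qquad S_i=Y(\Lambda+\Lambda'+\Xi').$$

By item 1 of Proposition 5.2, the registers of the first copy have absolute value at most $2^{O(\Gamma t^2p)}$. By item 3, those of the second have absolute value at most $2^{O(q\delta m+\Gamma t^2p)}$. So all four registers fit in $O(\beta)$ bits. The remaining memory is $O(p^5+K)=O(\beta)$. ∎

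Joining all these OBDDs with one $\vee$-node gives an nFBDD of size $n\cdot2^{O(\beta)}$. By Section 7.2, it computes $\varphi_H$ and is unambiguous. This proves Theorem 3.1.

## 8 Conclusion

We have shown that the DNF of any $m$-subdivision of a graph with $m$ edges has a uFBDD of size $n\cdot2^{o(m)}$. So, even on monotone DNFs of arity 2 and degree 3, d-DNNFs need not have size exponential in the treewidth, and uFBDDs need not have size exponential in the pathwidth. This answers the question of [2] negatively.

Several questions remain. The first is whether a weaker general lower bound holds: does every monotone DNF of bounded arity and degree and of treewidth $k$ require d-DNNFs of size $2^{k^{\Omega(1)}}$, or even $2^{k/(\log k)^{O(1)}}$? The second is how short the paths can be. Section 5 uses only $O(m^{3/10})$ edges of each path, and the colours account for the rest. Last, the exponent $1/100$ comes from the constant in Lemma 4.3. A sharper identity for the square might bring it to $1/2$, matching the arithmetic circuits of [14].
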